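# On the Availability of Nested Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier may pass over a highly predictive core feature for a shortcut that is easier to extract. Hermann et al. (2024) model one source of difficulty by *nesting* the core feature in $\eta$ random tanh layers of width $d$. We determine what nesting costs in training examples, for Gaussian weights with gain at least 100 and a shortcut that occupies its own coordinate. For $n=o(d/\log d)$ examples there is a sharp threshold, governed by an explicit constant $\lambda\approx2/\pi$. If $nd\lambda^{2\eta}\to0$, every learning algorithm ignores the core feature. If $nd\lambda^{2\eta}\to\infty$, a linear classifier is asymptotically Bayes optimal. The exponential growth of the cost then stops: with $2\eta d$ exact inputs, a computationally unbounded learner recovers the feature at any depth. Together these results give the optimal sample exponent for $\eta=d^{o(1)}$. Networks in the kernel regime obey a different law. For every fixed $K$, they ignore the core feature while their squared norm is $o(\min\{\lambda^{-\eta},d^K\})$, however much data they see.

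## 1 Introduction

When several features predict a label, a trained model does not always favor the best one (Geirhos et al., 2020). Hermann, Mobahi, Fel and Mozer (2024) separate two influences on its choice: a feature's *predictivity*, and its *availability*, or ease of extraction. Their generative framework controls availability in two ways. *Amplification* rescales a feature. *Nesting* passes it through a random invertible network. In their experiments, both manipulations push networks toward a less predictive shortcut.

Their theory concerns amplification, and argues that shortcut bias comes from the learner's nonlinearity. A learner that whitens its inputs is unaffected by amplification, so that bias can be avoided. Nesting raises a more basic question. Can a feature be fully present in the input and still be unavailable to *every* learner? If so, how much data makes it available again?

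We answer these questions for nesting networks with Gaussian weights and large gain. Each layer shrinks the correlation between two inputs by a factor $\lambda\approx2/\pi$. For width $d$, nesting depth $\eta$ and $n$ examples, our contributions are:

- We prove a sharp threshold for all learners when $n=o(d/\log d)$. If $nd\lambda^{2\eta}\to0$, no algorithm improves on the shortcut, however predictive the core feature is. If $nd\lambda^{2\eta}\to\infty$, a linear classifier has vanishing shortcut bias.
- We show that the cost saturates. With exact inputs and unlimited computation, $2\eta d$ examples suffice at every depth, although the nesting network has about $\eta d^2$ unknown weights.
- We show that kernel-regime networks of any fixed depth need squared norm of order $\min\{\lambda^{-\eta},d^K\}$, for every fixed $K$, to use the core feature. This separates the shortcuts that these networks take unnecessarily from those that no learner can avoid.

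## 2 Related work

Networks often prefer linearly decodable features to nonlinear ones (Hermann & Lampinen, 2020; Shah et al., 2020). Theoretical accounts of such preferences analyze a particular learner. Some use the Neural Tangent Kernel (NTK) of Jacot et al. (2018), including Pezeshki et al. (2021), Hermann et al. (2024) and Lim et al. (2026). Others study gradient descent with Boolean features (Qiu et al., 2024; LaBonte & Muthukumar, 2026). We know of no earlier sharp sample bound for a nested feature, or of an availability threshold that holds for all algorithms.

The variance and correlation maps that we use come from Poole et al. (2016) and Schoenholz et al. (2017). Two later works are closest to ours. Wang et al. (2024) track spiked eigenvalues through a fixed number of random layers. Das et al. (2019) show that random sign networks decorrelate their inputs. They deduce a statistical-query lower bound, exponential in depth, for learning the forward function, and they observe that a linear function retains an exponentially small correlation with it. We instead decode the input from the output, allow all algorithms, and locate the threshold to within a bounded number of layers. Avelin & Karlsson (2022) and Avelin (2026) study mixing of random layers as a Markov chain. Our saturation theorem adapts the generic-experiments argument of Sontag (2002), which alone would require on the order of one example per weight. Its use of analytic continuation is in the spirit of Fefferman (1994).

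## 3 Generative procedure for nested features

We use the latent distribution of Hermann et al. (2024). The label $y$ is uniform on $\{\pm1\}$, and the shortcut and core features satisfy

$$
(z_s,z_c)\mid y\sim\mathcal N(y\mu,\Sigma),\qquad \mu=(\mu_s,\mu_c),\qquad \Sigma=\begin{pmatrix}1&\sigma\\ \sigma&1\end{pmatrix},
$$

with $0<\mu_s<\mu_c$ and $0<|\sigma|<1$. Feature $i$ has predictivity $\rho_i=\Pr(y=\operatorname{sign}z_i)$. The Bayes classifier is $\operatorname{sign}(b_sz_s+b_cz_c)$, where $b=\Sigma^{-1}\mu$.

**Nesting.** Let $\phi=\tanh$ and define

$$
h_1(z)=\phi(zw),\qquad h_t(z)=\phi\big(W_th_{t-1}(z)\big),\qquad x=\big(\alpha_sz_s,\ h_\eta(z_c)/\sqrt d\big).
$$

Here $w\sim\mathcal N(0,\alpha_c^2I_d)$, and the $d\times d$ matrices $W_2,\dots,W_\eta$ have independent $\mathcal N(0,g^2/d)$ entries. The weights are drawn once and shared by all examples. Almost surely $h_\eta$ is injective, so nesting leaves the Bayes accuracy unchanged.

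A learner receives $n$ independent pairs $(x_i,y_i)$ and may know everything except the weights. In asymptotic statements $d,n,\eta\to\infty$, while $\mu$, $\sigma$, $g$ and $\alpha_s,\alpha_c>0$ stay fixed.

The original experiments use gain $g=100$. They differ from our setting in using orthogonal weights and in adding the two embeddings. The sum can be computed from our input, so our lower bound for all learners covers summed inputs too.

**The contraction rate.** Let $Z$ be standard normal and put $V(q)=g^2\,\mathbb E\phi(\sqrt qZ)^2$. For $g>1$, the map $V$ has a unique positive fixed point $q_*$. Set

$$
\lambda=g^2\big(\mathbb E\phi'(\sqrt{q_*}Z)\big)^2 .
$$

Then $\lambda<1$, and $\lambda\to2/\pi$ as $g\to\infty$. At $g=100$ we have $\lambda\approx0.64$.

**Assessing shortcut bias.** Following Hermann et al., let the *probe law* be uniform on $[-3\mu_s,3\mu_s]\times[-3\mu_c,3\mu_c]$. The *reliance* of a classifier $f$ is

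$$
|\mathbb E f\operatorname{sign}z_s|-|\mathbb E f\operatorname{sign}z_c|
$$

under this law. Its *shortcut bias* is its reliance minus that of the Bayes classifier.

We call a learner *asymptotically Bayes* if its probability of disagreeing with the Bayes classifier tends to zero. Its shortcut bias then tends to zero as well.

We call a learned predictor $f$ *blind to the core* if

$$
\mathbb E_P[f(x)\psi]\to0\quad\text{in probability}
$$

whenever $P$ is the data law or the probe law, and $\psi$ is a bounded function of the test latents and label with $\mathbb E_P[\psi\mid z_s]=0$. The expectation is over the test point only.

To interpret this, put $m=\mathbb E[y\mid z_s]$ and take $\psi=y-m$. A blind classifier has accuracy

$$
\rho_s-\mathbb E\big[|m|\,\mathbf 1\{f\ne\operatorname{sign}z_s\}\big]+o(1).
$$

A blind real-valued predictor has squared loss $\mathbb E(y-m)^2+\mathbb E(f-m)^2+o(1)$. Neither can improve on the shortcut. To match it, they must classify by $\operatorname{sign}z_s$, which gives the largest possible bias.

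## 4 Theoretical account

Proofs are in the Supplementary Material.

**Nesting can make shortcut learning unavoidable.** When there are fewer examples than input dimensions, a single number determines whether the core feature can be used.

**Theorem 1 (Threshold).** *Let $g\ge100$ and $A=nd\lambda^{2\eta}$.*

*(a) If $n=o(d/\log d)$ and $A\to0$, then the classifier returned by any learner is blind to the core.*

*(b) If $n\le d$ and $A\to\infty$, then there are bounded functions $\omega_d$ such that*

$$
\hat z_c=\frac{g^2\lambda^{-\eta}}{nd}\sum_{i=1}^n\omega_d(z_{s,i},y_i)\,\big\langle h_\eta(z_{c,i}),h_\eta(z_c)\big\rangle
$$

*satisfies $\mathbb E|\hat z_c-z_c|\to0$. The linear classifier $\operatorname{sign}(b_sz_s+b_c\hat z_c)$ is asymptotically Bayes.*

The transition occurs at depth $\log(nd)/(2\log(1/\lambda))+O(1)$. Each layer multiplies the threshold sample size by $\lambda^{-2}\approx2.4$. The predictivities do not appear in the threshold, so no fixed advantage in predictivity compensates for vanishing $A$. At this level of precision, depth and nonlinearity in the learner also give no advantage over a linear rule.

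**The cost of nesting saturates.** Extrapolating Theorem 1 would suggest a sample cost exponential in $\eta$ at all depths. That extrapolation is false.

**Theorem 2 (Saturation).** *Let $g>0$, $d\ge2$, $\eta\ge2$ and $n\ge2\eta d$. From the exact unlabeled inputs, a computationally unbounded learner can almost surely produce a function $J$ such that $z\mapsto J(h_\eta(z))$ is strictly monotone on $\mathbb R$. With the labels, it is asymptotically Bayes as $n\to\infty$, uniformly in $d$ and $\eta$.*

The two theorems determine the optimal sample exponent.

**Corollary.** *Let $g\ge100$, $\eta=d^{o(1)}$, $\log(\lambda^{-\eta})/\log d\to\tau\in(0,\infty]$ and $\log n/\log d\to\gamma>0$. Put*

$$
\gamma_*=\min\{2\tau-1,\ 1\}.
$$

*If $\gamma<\gamma_*$, every learned classifier is blind to the core. If $\gamma>\gamma_*$, some learner is asymptotically Bayes.*

The first claim is Theorem 1(a). For the second, apply Theorem 1(b) to $\min\{n,d\}$ examples if $\tau<1$, and Theorem 2 otherwise.

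**Wide networks also take avoidable shortcuts.** For two inputs with nested parts $h,h'$, put

$$
(q,q',u)=\frac{g^2}{d}\big(|h|^2,\ |h'|^2,\ \langle h,h'\rangle\big).
$$

Call a positive semidefinite kernel *admissible* if it is a fixed function of $(z_s,z_s',q,q',u)$ with two properties. It is bounded by a polynomial in $(z_s,z_s')$. In a fixed neighborhood of $(q_*,q_*,0)$ it is Lipschitz in $(q,q',u)$, with a constant bounded by such a polynomial. The linear kernel is admissible, as is the NTK of a fully connected bias-free ReLU network of any fixed depth. Write $\|f\|$ for the norm in the kernel's Hilbert space.

**Theorem 3 (Kernel regime).** *Let $g\ge100$, and fix an admissible kernel and $K\ge1$.*

*(a) For any $n$, every learned $f$ with $\|f\|^2=o(\min\{\lambda^{-\eta},d^K\})$ is blind to the core.*

*(b) Suppose $\lambda^{-\eta}=o(d)$ and the kernel is linear or a ReLU NTK as above. For every $\varepsilon>0$ and all large $d$, there is a random $f$, depending on the weights, with $\mathbb E\|f\|^2\le C_\varepsilon\lambda^{-\eta}$ and $\mathbb E|f(x)-z_c|\le\varepsilon$.*

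An explicit feature of amplitude $\alpha$ costs a linear model squared norm $\alpha^{-2}$. In the range of part (b), one layer of nesting therefore costs as much as multiplying the amplitude by $\sqrt\lambda\approx0.8$. This is an exchange rate between the two notions of availability.

Part (a) applies to standard training. After $N$ stable steps of kernel gradient descent on the squared loss, started from zero, $\|f\|^2\le N$ (Section E). Ridge regression with a fixed penalty on the summed loss gives $\|f\|^2=O(n)$, so it is blind whenever $\gamma<\tau$. Since $\gamma_*<\tau$ unless $\tau=1$, it misses a learnable core feature throughout the interval $\max\{0,\gamma_*\}<\gamma<\tau$.

## 5 Conclusion

Part of a nested feature's availability is a property of the data. For large-gain Gaussian nesting, the best possible sample cost grows like $\lambda^{-2\eta}/d$ until it nears $d$, and it never exceeds order $\eta d$. Kernel-regime networks pay an additional cost of their own.

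Several questions remain. We have not treated orthogonal weights, or small gains in Theorems 1 and 3. In the saturated regime our bounds leave a gap between $d/\log d$ and $2\eta d$. Finally, Theorem 2 uses exact inputs and unlimited computation. We do not know whether a network that learns features by gradient descent can obtain any of this saving.

# Supplementary Material

Constants $c,C>0$ may depend on the fixed parameters. "With overwhelming probability" (w.o.p.) means with probability $1-O(d^{-K})$ for every $K$. An average of $d$ i.i.d. variables with uniformly bounded moments of each order is within $d^{-1/3}$ of its mean w.o.p. Except in Section D, we assume $g\ge100$.

## A Propagation of two inputs

### A.1 The one-layer map

For core latents $z,z'$, let

$$
u_t=u_t(z,z')=\frac{g^2}{d}\langle h_t(z),h_t(z')\rangle,\qquad q_t=u_t(z,z),\qquad q_t'=u_t(z',z').
$$

Let $e_t$ be the Euclidean norm of $(q_t-q_*,\,q_t'-q_*,\,u_t)$. It is bounded by a constant.

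Given layer $t$, the next preactivations are $d$ independent centered Gaussian pairs $(G,G')$ with variances $q_t,q_t'$ and covariance $u_t$. The conditional means of $q_{t+1}$ and $u_{t+1}$ are $V(q_t)$ and $\Phi(q_t,q_t',u_t)=g^2\mathbb E\phi(G)\phi(G')$.

Gaussian integration by parts shows that $V$ and $\Phi$ have bounded second derivatives, and that $\partial_u\Phi=g^2\mathbb E\phi'(G)\phi'(G')>0$. Since $\Phi(q,q',0)=0$, we get $\nabla\Phi(q_*,q_*,0)=(0,0,\lambda)$.

For $G\sim\mathcal N(0,q_*)$, the variable $\phi'(G)$ decreases with $|G|$, while $G\phi(G)$ increases. Hence

$$
0\le V'(q_*)=\frac{g^2}{q_*}\mathbb E[\phi'(G)\,G\phi(G)]\le\frac{g^2}{q_*}\,\mathbb E\phi'(G)\,\mathbb E[G\phi(G)]=\lambda. \tag{1}
$$

Also, $V$ is increasing and $V(q)/q$ is strictly decreasing. So $q_*$ attracts every positive starting point.

Put $\chi=g^2\mathbb E\phi'(G)^2<g^2$. We claim that

$$
\chi\lambda^8>1. \tag{2}
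$$

Let $r=\sqrt{q_*}$. From $\phi^2=1-\phi'$ and $\int\phi'=2$ we get $V(q)\ge g^2(1-0.8/\sqrt q)$. Thus $g/2\le r\le g$, and $r/g\to1$ as $g\to\infty$. Now use $\int\phi'^2=4/3$, $\int x^2\phi'=\pi^2/6$ and $e^{-v}\ge1-v$:

$$
\lambda\ge\frac2\pi\Big(1-\frac{\pi^2}{24r^2}\Big)^2\ge0.636,\qquad \chi\ge\frac{g}{\sqrt{2\pi}}\Big(\frac43-\frac{\pi^2}{12r^2}\Big)\ge53 .
$$

Since $53\cdot0.636^8>1.4$, this proves (2). The upper bound $\lambda\le2g^2/(\pi r^2)$ gives the limit $2/\pi$. Finally, $\lambda$ is the fraction of the variance of $\phi(G)$ carried by its linear Hermite component, so $\lambda<1$.

Fix $\Lambda$ with $\lambda^{-4}<\Lambda<\sqrt\chi$, and put $\beta=\log(1/\lambda)/\log\Lambda<1/4$.

### A.2 Decorrelation

Define the separation

$$
\delta(z,z')=\frac{\min\{1,|z|,|z'|,|z-z'|,|z+z'|\}}{(1+|z|+|z'|)^2}.
$$

For a fixed $K$, call a pair *moderate* if $\delta\ge d^{-K}$ and $|z|,|z'|\le\log d$.

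**Lemma 1.** *For a moderate pair and $1\le t\le\log^2d$,*

$$
e_t\le C(\delta^{-\beta}\lambda^t+d^{-1/3})\ \text{ w.o.p.},\qquad \mathbb Ee_t^2\le C(\delta^{-2\beta}\lambda^{2t}+1/d).
$$

*Proof.* **Angles.** Write $r=\sqrt{q_t}$ and $r'=\sqrt{q_t'}$. Let $\theta=\theta_t\in[0,\pi/2]$ be the angle between the lines spanned by the two activations. By oddness we may assume $u_t\ge0$.

Let $F_r(x)=\phi(rx)/\|\phi(rZ)\|_2$, with $F_0(x)=x$. Let $Z,Z'$ be standard normals with correlation $\cos\theta$, and define $\cos\bar\theta=\mathbb EF_r(Z)F_{r'}(Z')\ge0$. Let $R_r(v)=\sum_k\pi_k(r)v^k$, where the $\pi_k(r)$ are the squared Hermite coefficients of $F_r$. Cauchy–Schwarz gives

$$
\cos\bar\theta\le\sqrt{R_r(\cos\theta)R_{r'}(\cos\theta)}\le\cos\theta. \tag{3}
$$

We have $R_r(v)<v$ for $r>0$ and $0<v<1$. The derivative $R_r'(v)$ is jointly continuous and equals $\chi$ at $(r,v)=(\sqrt{q_*},1)$.

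Fix $r_0>0$. We claim that if $\max\{r,r'\}\ge r_0$, then

$$
\sin\bar\theta\ge c(\theta+|r-r'|),\qquad \sin\theta_{t+1}=(1+O(d^{-1/3}))\sin\bar\theta\ \text{ w.o.p.} \tag{4}
$$

The curve $r\mapsto F_r$ is injective in $L^2$ on $[0,g]$. Its derivative is nonzero for $r>0$, because $x\phi'(x)$ is not a multiple of $\phi(x)$. By compactness, $\|F_r-F_{r'}\|_2\ge c|r-r'|$.

Put $\Delta=F_r(Z)-F_{r'}(Z')$. The functions $F_r$ are uniformly Lipschitz, so

$$
\sqrt2\sin\bar\theta\ge\|\Delta\|_2\ge c|r-r'|-C\theta.
$$

Together with $\bar\theta\ge\theta$, this proves the first part of (4).

Next, $|\Delta|\le C|r-r'|(1+Z^2)+C|Z-Z'|$. Hence the orthonormal pair

$$
F_r(Z),\qquad \big(F_{r'}(Z')-\cos\bar\theta\,F_r(Z)\big)/\sin\bar\theta
$$

has uniformly bounded moments. Its empirical Gram matrix is $I+O(d^{-1/3})$ w.o.p., which proves the second part. In the same way, $q_{t+1}=(1+O(d^{-1/3}))V(q_t)$ w.o.p. for every $q_t>0$.

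**Small norms.** Let $D_t=\min_\pm g|h_t(z)\pm h_t(z')|/\sqrt d$. When $|G|,|G'|\le a$, we have $|\phi(G)\pm\phi(G')|\ge\phi'(a)|G\pm G'|$. Since $g>\Lambda$, we can choose $a$, and then $r_0<\sqrt{q_*}$, small enough that the following holds w.o.p. A norm below $r_0$ grows by a factor of at least $\Lambda$ in one layer. If both norms are below $r_0$, so does $D_t$.

At the first layer, let $M=1+|z|+|z'|$. W.o.p. a fraction at least $c/M$ of the coordinates satisfy $|w_a|\in[1/(2M),1/M]$. These coordinates alone give $D_1,\sqrt{q_1},\sqrt{q_1'}\ge c\delta$.

**Entry time.** Work on the above events, and let $T_0=\lceil\log(1/\delta)/\log\Lambda\rceil$. By time $T_0+O(1)$, both norms enter any prescribed neighborhood of $\sqrt{q_*}$, and they stay there.

Let $s$ be the first time the larger norm exceeds $r_0$. Then $D_s\ge c\delta\Lambda^s$. Since $D_s\le C(\theta_s+|r-r'|)$, (4) gives $\sin\theta_{s+1}\ge c\delta\Lambda^s$. By (3) and (4), the sine loses at most a factor of two over the next $\log^2d$ layers. There are two cases.

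- If the smaller norm at time $s$ is below $r_0/2$, then (4) already gives $\theta_{s+1}\ge c$.
- Otherwise both norms are near $\sqrt{q_*}$ by time $s+O(1)$. Since $\Lambda^2<\chi$, the sine then grows by a factor $\Lambda$ per layer until it exceeds a constant.

In both cases $\theta\ge c$ at time $T_0+O(1)$. Because $R_r(v)<v$, a bounded number of further layers makes $\cos\theta$ as small as we wish. So for any fixed $\varepsilon_0>0$, there is a deterministic $T=T_0+O(1)$ with $e_T\le\varepsilon_0$ w.o.p. It satisfies $\lambda^{-T}\le C\delta^{-\beta}$.

**Contraction.** By (1), the conditional mean of the vector defining $e_{t+1}$ has norm at most $(\lambda+Ce_t)e_t$. Its fluctuation is $O(d^{-1/3})$ w.o.p. and has conditional variance $O(1/d)$.

Choose $\varepsilon_0$ with $\lambda_1=\lambda+C\varepsilon_0<1$. Then w.o.p. $e_t\le\varepsilon_t:=\varepsilon_0\lambda_1^{t-T}+Cd^{-1/3}$ for $T\le t\le\log^2d$. The $\varepsilon_t$ have bounded sum over this range, so a product of $j$ consecutive factors $\lambda+C\varepsilon_t$ is at most $C\lambda^j$. Iterating

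$$
e_{t+1}\le(\lambda+C\varepsilon_t)e_t+Cd^{-1/3},\qquad \mathbb Ee_{t+1}^2\le(\lambda+C\varepsilon_t)^2\,\mathbb Ee_t^2+C/d
$$

proves both bounds for $t\ge T$. For $t<T$ they hold because $e_t$ is bounded. ∎

Suppose $z,z'$ are independent, each drawn from the core marginal of the data law or the probe law. Then $\mathbb E\delta^{-2\beta}<\infty$, and the pair is moderate with $K=2$ except with probability $O(1/d)$. Averaging over the latents gives

$$
\mathbb Ee_t^2\le C(\lambda^{2t}+1/d),\qquad 1\le t\le\log^2d. \tag{5}
$$

## B Changing one input

Fix reference latents $z_1,\dots,z_m$, with $1\le m=o(d/\log d)$, and let $H_t$ be their $d\times m$ activation matrix. For a test latent $z$, put $U_t=(u_t(z_i,z))_{i\le m}$ and $q_t=u_t(z,z)$. Tildes denote the same quantities for a second test latent $\tilde z$. Define

$$
X_t=\big(U_t-\tilde U_t,\ \sqrt m\,(q_t-\tilde q_t)\big).
$$

Each entry of $U_t$ carries noise of order $d^{-1/2}$. The next lemma couples this noise, so that the difference $X_t$ keeps contracting below that level.

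**Lemma 2.** *Fix $K$ and $\varepsilon\in(0,1/3)$. Suppose all pairs $(z_i,z_j)$ with $i\ne j$, $(z_i,z)$ and $(z_i,\tilde z)$ are moderate with separation at least $\delta_0$. Suppose $\delta_0^{-\beta}\lambda^{t_0}\le d^{-\varepsilon}$, and put $B^2=\mathbb E|X_{t_0}|^2$. Let $t_0\le t\le K\log d$.*

*(a) The laws of $(H_t,h_t(z))$ and $(H_t,h_t(\tilde z))$ have a coupling with common $H_t$ such that*

$$
\mathbb E\big[|X_t|^2\mathbf 1_{\mathcal G_t}\big]\le C\lambda^{2(t-t_0)}B^2 .
$$

*The event $\mathcal G_t$ holds w.o.p., and on it both normalized Gram matrices are entrywise within $Cd^{-\varepsilon}$ of $q_*I$.*

*(b) For every $\eta>t$, the laws of $(H_\eta,h_\eta(z))$ and $(H_\eta,h_\eta(\tilde z))$ have total variation distance at most $C\sqrt d\,\lambda^{t-t_0}B+O(d^{-K})$.*

*Proof.* **The event.** Let $\mathcal G_t$ be the event that, at all layers from $t_0$ to $t$, both $(m+1)\times(m+1)$ Gram matrices satisfy the entrywise bound and are $\succeq cI$. Lemma 1 gives the entrywise bound from layer $t_0-1$ onward.

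For the eigenvalue bound, choose $k>1/\varepsilon$ with $\pi_k(\sqrt{q_*})>0$. This is possible because $\phi$ is not a polynomial. The Hermite expansion writes the conditional mean of the next Gram matrix as a sum of positive semidefinite matrices. The $k$th has diagonal entries bounded below, and off-diagonal row sums $O(md^{-k\varepsilon})=o(1)$. So the mean is $\succeq2cI$.

We now apply the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $p\times p$ matrices of norm at most $L$, with mean $\succeq\nu I$, is $\succeq\nu I/2$ except with probability $pe^{-\nu/(8L)}$. Here $L=g^2(m+1)/d=o(1/\log d)$. Thus $\mathcal G_t$ holds w.o.p. under any coupling.

**The coupling.** Use the same weights up to layer $t_0$. Afterwards, let $Q=g^2H_t^\top H_t/d$. Independently for each neuron, draw reference preactivations $G\sim\mathcal N(0,Q)$ and an independent standard normal $\xi$. Set the test preactivation to

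$$
G_0=U_t^\top Q^{-1}G+s\xi,\qquad s^2=q_t-U_t^\top Q^{-1}U_t .
$$

Define $\tilde G_0$ with the same $G$ and $\xi$, and use the pseudoinverse if $Q$ is singular. Each system then has the correct law.

On $\mathcal G_t$ we have $Q\succeq cI$, and the Schur complements satisfy $s^2,\tilde s^2\ge c$. Also $|Q^{-1/2}U_t|$ and $|Q^{-1/2}\tilde U_t|$ are at most $g$. Consequently

$$
\mathbb E\big[(G_0-\tilde G_0)^2\mid\text{layer }t\big]=|Q^{-1/2}(U_t-\tilde U_t)|^2+(s-\tilde s)^2\le C|X_t|^2. \tag{6}
$$

**Contraction.** On $\mathcal G_t$, the $i$th entry of $U_{t+1}-\tilde U_{t+1}$ has conditional mean

$$
\lambda(U_t-\tilde U_t)_i+O(d^{-\varepsilon})\big(|(U_t-\tilde U_t)_i|+|q_t-\tilde q_t|\big).
$$

Together with (1), this bounds the norm of the conditional mean of $X_{t+1}$ by $(\lambda+Cd^{-\varepsilon})|X_t|$.

Each difference of Gram entries is an average of $d$ independent terms bounded by $C|G_0-\tilde G_0|$. By (6), the total conditional variance of $X_{t+1}$ is at most $C(m/d)|X_t|^2$. Therefore

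$$
\mathbb E\big[|X_{t+1}|^2\mathbf 1_{\mathcal G_{t+1}}\big]\le\big(\lambda^2+Cd^{-\varepsilon}+Cm/d\big)\,\mathbb E\big[|X_t|^2\mathbf 1_{\mathcal G_t}\big].
$$

The error terms are $o(1/\log d)$, which proves (a).

**Total variation.** Given layer $t$ and the next reference preactivations, the two test preactivation vectors are Gaussian with independent coordinates. On $\mathcal G_t$ their variances lie in $[c,g^2]$. By (6), their Kullback–Leibler divergence, averaged over the reference preactivations, is at most $Cd|X_t|^2$. Pinsker's inequality and (a) give (b) at layer $t+1$. Later layers apply the same Markov kernel to both laws and cannot increase the distance. ∎

## C Proof of the Threshold Theorem

### C.1 Every learner is blind

Let $f$ be the learned classifier, and let $x,x'$ be independent test points from $P$. Then

$$
\mathbb E\big[(\mathbb E_Pf\psi)^2\big]=\mathbb E\big[f(x)\psi\,f(x')\psi'\big]. \tag{7}
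$$

Form $\tilde x$ by replacing the core latent inside $x$ with an independent draw from its marginal. If $f(x)$ is replaced by $f(\tilde x)$, the right side of (7) becomes zero. Indeed, given $z_s$, the variable $\psi$ is centered and independent of the other factors.

To bound the effect of this replacement, condition on all latents and labels. Apply Lemma 2 with the training latents and the core latent of $x'$ as references, so that $m=n+1$.

There are $o(d^2)$ pairs, and the latents have bounded densities and Gaussian tails. With probability $1-o(1)$, all pairs are moderate for $K\ge3$, with separation at least $\delta_0=d^{-2}/(9\log^2d)$.

Let $t_0$ be the first integer with $\lambda^{t_0}\le d^{-1/2}$. Since $\beta<1/4$, we have $\delta_0^{-\beta}\lambda^{t_0}\le d^{-\varepsilon}$ for some $\varepsilon>0$. By (5), the average of $B^2$ over the latents is at most $Cn\lambda^{2t_0}$.

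Because $A\to0$, eventually $\eta>t_0$. Take $t=\min\{\eta-1,\lfloor K\log d\rfloor\}$ with $K$ large. By Lemma 2(b) and Jensen's inequality, (7) is at most

$$
C\sqrt{nd}\,\lambda^t+o(1)\le C\sqrt A+o(1)\to0.\qquad∎
$$

### C.2 A linear rule recovers the core feature

Here $n\le d$ and $A\to\infty$. Thus $d\lambda^\eta\ge\sqrt A\to\infty$, and $\eta=O(\log d)$. Let $p$ be the law of $z_c$. Fix a bounded function $\omega$, write $\omega_i=\omega(z_{s,i},y_i)$, and put

$$
S_t=\frac1n\sum_i\omega_i\,u_t(z_{c,i},z_c).
$$

**The rescaled statistic stabilizes.** For any two independent examples,

$$
u_{t+1}=\lambda u_t+O(e_t^2)+\text{a martingale difference}, \tag{8}
$$

where the filtration includes all latents and labels. Multiply by $\omega_1\omega_2$, take expectations, and iterate using (5). This gives

$$
\big|\mathbb E\,\omega_1\omega_2u_t(z_{c,1},z_{c,2})\big|\le C(\lambda^t+1/d).
$$

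Adding the diagonal terms yields

$$
\frac{g^2}{d}\,\mathbb E\Big|\frac1n\sum_i\omega_ih_t(z_{c,i})\Big|^2\le C(\lambda^t+1/n). \tag{9}
$$

The martingale difference in $S_{t+1}$ is an average over $d$ conditionally independent neurons. Since $|\phi|\le1$, (9) bounds its second moment by $C(\lambda^t+1/n)/d$. Summing (8) from layer $t$ to layer $\eta$ gives

$$
\mathbb E\big|\lambda^{-\eta}S_\eta-\lambda^{-t}S_t\big|\le C_\omega\Big(\lambda^t+(d\lambda^\eta)^{-1}+(d\lambda^\eta)^{-1/2}+A^{-1/2}\Big). \tag{10}
$$

**Its limit.** For fixed $t$, the law of large numbers gives $u_t\to k_t$ as $d\to\infty$, where

$$
k_1(z,z')=g^2\mathbb E\phi(\alpha_czZ)\phi(\alpha_cz'Z),\qquad k_{t+1}(z,z')=\Phi\big(k_t(z,z),k_t(z',z'),k_t(z,z')\big).
$$

Let $d\to\infty$ in (5) and (8). The kernels $\lambda^{-t}k_t$ are then bounded in $L^2(p\otimes p)$ and Cauchy in $L^1$. They converge in $L^1$, and weakly in $L^2$, to a symmetric kernel $\Psi$, which we regard as an operator on $L^2(p)$. By (10),

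$$
\lambda^{-\eta}S_\eta\to(\Psi\bar\omega)(z_c)\ \text{ in }L^1,\qquad\text{where }\bar\omega(z_c)=\mathbb E[\omega\mid z_c]. \tag{11}
$$

**The identity function is a limit of functions $\Psi\bar\omega$.** Let $v\in L^2(p)$ be orthogonal to every $\Psi\bar\omega$. We must show that $v$ is orthogonal to the identity. The law $p$ is symmetric and $\Psi$ is odd in each argument, so we may assume that $v$ is odd.

Orthogonality gives $\mathbb E[(\Psi v)(z_c)\mid z_s,y]=0$. Since $\sigma\ne0$, the conditional laws of $z_c$ form a full Gaussian location family. That family is complete, so $\Psi v=0$. Hence $\langle v,\lambda^{-t}k_tv\rangle\to0$.

Put $a_t(z)=g\,\mathbb E\phi'(\sqrt{k_t(z,z)}Z)$. By the Hermite expansion, the kernel $k_{t+1}(z,z')-a_t(z)a_t(z')k_t(z,z')$ is positive semidefinite. Iterating,

$$
\lambda^{1-t}k_t(z,z')\succeq L_t(z)L_t(z')k_1(z,z'),\qquad L_t=\prod_{j<t}\frac{a_j}{\sqrt\lambda}. \tag{12}
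$$

For $z\ne0$, the variance $k_j(z,z)$ tends to $q_*$ geometrically. So $L_t(z)\to L(z)\in(0,\infty)$, and the $L_t$ are uniformly bounded on $|z|\ge1$.

For $|z|\le1$, the variance reaches a neighborhood of $q_*$ at a time $T$ with $\lambda^{-T}\le C|z|^{-\beta}$. Before that time, the bound $a_j^2\le k_{j+1}(z,z)/k_j(z,z)$ telescopes. Since $k_1(z,z)\ge cz^2$, we obtain $L_t(z)\le C|z|^{-1-\beta/2}$.

Dominated convergence and Fatou's lemma, applied to (12), now give

$$
\int v(z)L(z)\phi(\xi z)\,p(dz)=0
$$

for almost every $\xi$, and then for all $\xi$ by continuity. Differentiate repeatedly at $\xi=0$. Every odd Taylor coefficient of $\tanh$ is nonzero, so the even signed measure $zv(z)L(z)p(dz)$ has all moments zero. It has Gaussian tails and therefore vanishes. Thus $v=0$.

We can therefore make $\Psi\bar\omega$ arbitrarily close to the identity. Letting $\omega_d$ run slowly enough through such choices, (11) gives $\mathbb E|\hat z_c-z_c|\to0$. The Bayes boundary has probability zero, so the classifier is asymptotically Bayes. ∎

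## D Proof of the Saturation Theorem

The main step shows that each of the first $(\eta-1)d$ examples imposes $d$ independent constraints on the weights.

**Lemma 3.** *For $t\ge2$, let $G_t$ be the matrix of layer-$t$ preactivations of $(t-1)d$ latents. For almost all weights and latents, the map $(W_2,\dots,W_t)\mapsto G_t$ has an invertible derivative.*

*Proof.* The Jacobian determinant is analytic in the weights and latents, so one point where it is nonzero suffices. Constants in this proof may depend on that point.

First, the activation matrix $H_t$ of $d$ latents is generically invertible. For $t=1$, the functions $z\mapsto\phi(w_az)$ with distinct nonzero $|w_a|$ are linearly independent, by their Taylor coefficients and the Vandermonde determinant. If $H_{t-1}$ is invertible, the choice $W_t=H_{t-1}^{-1}$ gives $H_t=\phi(1)I$. This also settles the case $t=2$ of the lemma, since $G_2=W_2H_1$.

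Assume the lemma for $t$. Call its $(t-1)d$ latents *old*, and add $d$ *new* ones. By the previous paragraph, we can choose the weights so that the new block $G^{\rm new}$ of layer-$t$ preactivations has no zero entry and has an invertible sign matrix. Taking the old latents close to zero ensures

$$
m_{\rm old}:=\max|G^{\rm old}_{ai}|<m_{\rm new}:=\min|G^{\rm new}_{ai}|.
$$

These conditions are open, so we can also make the induction hypothesis hold.

Now replace $W_t$ by $RW_t$ for large $R$, and take $W_{t+1}=I$. Consider a null vector of the derivative at this point, written as $(\dot W_2,\dots,\dot W_{t-1},R\dot W_t,Y)$. Put $\dot W=(\dot W_2,\dots,\dot W_t)$, and let $\dot G$ be the derivative of the unscaled matrix $G=(G^{\rm old},G^{\rm new})$ in that direction. Then

$$
Y\phi(RG)+R\,\phi'(RG)\circ\dot G=0,
$$

where $\circ$ is the entrywise product. Recall that $e^{-2|x|}\le\phi'(x)\le4e^{-2|x|}$. The old columns and the induction hypothesis give

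$$
|\dot W|\le C|\dot G^{\rm old}|\le CR^{-1}e^{2Rm_{\rm old}}|Y|.
$$

In the new columns, $\phi(RG^{\rm new})$ tends to an invertible matrix, so

$$
|Y|\le CRe^{-2Rm_{\rm new}}|\dot W|.
$$

For large $R$, these inequalities force $Y=0$ and $\dot W=0$. ∎

**Dimension counting.** The sets below are definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use the following standard facts (van den Dries, 1998):

- A definable subset of $\mathbb R$ is finite or contains an interval.
- Definable maps do not increase dimension.
- For a definable map, the values whose fibers have dimension $j$ form a definable set $S_j$. If $S_j$ is nonempty, its preimage has dimension $j+\dim S_j$.
- A definable subset of $\mathbb R^N$ of dimension below $N$ has measure zero.

Write $\mathbf W=(w,W_2,\dots,W_\eta)$, and call the image of its map $h_\eta$ its *curve*. Put $n_0=(\eta-1)d$ and $k=\eta d$. Consider the map from $(\mathbf W,z_1,\dots,z_{n_0})$ to the $n_0$ nested vectors in $\mathbb R^{dn_0}$. Its domain has dimension $dn_0+k$.

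By Lemma 3, this map is a submersion almost everywhere, so the observed value has a density. Values whose fibers have dimension above $k$ form a null set. Hence, almost surely, the set $\mathcal M$ of weights whose curves contain the first $n_0$ vectors has dimension at most $k$.

Condition on the true weights and these $n_0$ examples. For $\mathbf W'\in\mathcal M$, let $I(\mathbf W')$ be the set of $z$ for which the true vector $h_\eta(z)$ lies on the curve of $\mathbf W'$. The definable set

$$
\big\{(\mathbf W',\zeta_1,\dots,\zeta_{k+1}):\ \mathbf W'\in\mathcal M,\ I(\mathbf W')\text{ contains no interval},\ \text{all }\zeta_j\in I(\mathbf W')\big\}
$$

has finite fibers over $\mathcal M$, so its dimension is at most $k$. Its projection to $\mathbb R^{k+1}$ is null, and the next $k+1$ latents almost surely avoid it. Note that $n_0+k+1\le2\eta d$. So, almost surely, $I(\mathbf W')$ contains an interval for *every* $\mathbf W'$ whose curve contains all the observed vectors.

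**From an interval to the whole line.** The learner draws $\mathbf W'$ from the posterior law of the weights given the nested vectors. Its curve contains those vectors almost surely. Its marginal law is the prior. Thus its matrices are invertible, $w'$ has no zero entry, and $w_1'/w_2'$ is irrational.

Layers $2,\dots,\eta$ of $\mathbf W'$ form an analytic diffeomorphism $N$ from $\mathbb R^d$ onto an open set. Let $I$ be a maximal open interval in $I(\mathbf W')$. On $I$, define $v$ and $r$ by

$$
v(z)=N^{-1}(h_\eta(z))=\phi(r(z)w').
$$

The function $r$ is continuous and injective, hence strictly monotone.

Suppose $I$ has a finite endpoint $z_0$. Then $r$ has a limit in $[-\infty,\infty]$ there, so $v$ has a limit in $[-1,1]^d$. Thus $h_\eta(z_0)$ lies in the range of $N$, and $v$ is analytic near $z_0$. There are two cases.

- If the limit of $r$ is finite, the identities $\operatorname{artanh}(v_a)/w_a'=\operatorname{artanh}(v_1)/w_1'$ continue analytically past $z_0$. This contradicts maximality.
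- If the limit is infinite, $1-v_a^2$ vanishes at $z_0$ to some finite order $j_a\ge1$. But $\log(1-v_a^2)\sim-2|w_a'r|$, so $|w_1'/w_2'|=j_1/j_2$. This contradicts irrationality.

Therefore $I=\mathbb R$, and we take $J(h)=\operatorname{artanh}\big((N^{-1}h)_1\big)/w_1'$.

**Classification.** Orient $J$ so that the positive training examples have the larger mean rank. Since $\mu_c>0$, this makes $J\circ h_\eta$ increasing with probability tending to one. Let $F$ be the distribution function of $z_c$, and put

$$
\hat z_c=F^{-1}\left(\frac{1+\#\{i:J(h_\eta(z_{c,i}))<J(h_\eta(z_c))\}}{n+2}\right).
$$

The ranks are those of the latents themselves, so $\hat z_c\to z_c$ in probability, at a rate independent of $d$ and $\eta$. Substituting $\hat z_c$ into the Bayes rule completes the proof. ∎

## E Proof of the Kernel Theorem

**Part (a).** Let $\kappa$ be the kernel. By the reproducing property,

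$$
\sup_{\|f\|\le1}(\mathbb E_Pf\psi)^2=\mathbb E_{P\otimes P}\big[\psi\psi'\kappa(x,x')\big].
$$

By Markov's inequality, it suffices to bound the mean of this quantity over the weights by $C(\lambda^\eta+d^{-K})$. As in Section C.1, replacing $x$ by $\tilde x$ makes the mean zero.

Condition on the latents. Let $\delta_0$ be the smaller of the separations of $(z_c',z_c)$ and $(z_c',\tilde z_c)$. Outside an event of probability $O(d^{-2K})$, we have $\delta_0\ge d^{-3K}$ and all three core latents are at most $\log d$ in absolute value. By Cauchy–Schwarz, the exceptional event contributes $O(d^{-K})$.

Let $t_0$ be the first integer with $\delta_0^{-\beta}\lambda^{t_0}\le d^{-1/2}$. We claim that, for a polynomial $\Pi$,

$$
\big|\mathbb E\kappa(x,x')-\mathbb E\kappa(\tilde x,x')\big|\le\Pi(z_s,z_s')\big(\delta_0^{-\beta}\lambda^\eta+d^{-K}\big). \tag{13}
$$

If $\eta\le t_0$, each kernel value differs from its value at $(q_*,q_*,0)$ by at most a polynomial times $e_\eta$. Lemma 1 then gives (13).

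Otherwise use Lemma 2 with the single reference $z_c'$. Lemma 1 gives $B\le C\delta_0^{-\beta}\lambda^{t_0}$. Fix a sufficiently large $K'$. For $t_0<\eta\le K'\log d$, Lemma 2(a) and the Lipschitz condition give (13). For larger $\eta$, Lemma 2(b) at $t=\lfloor K'\log d\rfloor$ bounds the total variation distance by $O(d^{-K})$, which again gives (13).

Integrating (13), using Cauchy–Schwarz and $\mathbb E\delta_0^{-2\beta}<\infty$, proves (a).

**Part (b).** Apply Section C.2 to $n=d$ auxiliary examples, so that $A=(d\lambda^\eta)^2\to\infty$. Fix $\omega$ with $\|\Psi\bar\omega-z\|_{L^2(p)}\le\varepsilon/2$. The estimator $\lambda^{-\eta}S_\eta$ is linear in $x$, and by (11) its error is eventually at most $\varepsilon$. By (9), its coefficient vector has expected squared length at most

$$
C_\varepsilon\lambda^{-2\eta}(\lambda^\eta+1/d)\le C_\varepsilon'\lambda^{-\eta}.
$$

The kernels in (b) dominate a positive multiple of the linear kernel, so the same bound holds for $\|f\|^2$ up to a constant. ∎

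**The ReLU kernel.** The NTK of a bias-free ReLU network has the form $|x||x'|\,\varkappa(\cos\theta)$, where $\theta$ is the angle between the inputs and $\varkappa$ is built from arc-cosine kernels (see Bietti & Bach, 2021). The function $\varkappa$ is bounded, has nonnegative Taylor coefficients and a positive linear coefficient, and satisfies $|\varkappa'(\cos\theta)|\le C/\sin\theta$. Near $(q_*,q_*,0)$ the nested parts are nearly orthogonal, so $\sin\theta\ge c/(1+|z_s|)$. This verifies both admissibility and the domination used above.

**Norm after gradient descent.** A minibatch step on the squared loss, with step size $\ell$, replaces $f$ by

$$
f-\ell\operatorname{avg}_i\big(f(x_i)-y_i\big)\kappa(x_i,\cdot).
$$

Call the step *stable* if $\ell\le\min\{1,1/\max_i\kappa(x_i,x_i)\}$. A stable step increases $\|f\|^2$ by at most

$$
\ell\operatorname{avg}_i\big[-2(f(x_i)-y_i)f(x_i)+(f(x_i)-y_i)^2\big]=\ell\operatorname{avg}_i\big[1-f(x_i)^2\big]\le1 .
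$$

Hence $\|f\|^2\le N$ after $N$ stable steps from zero.
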